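# Quantum circuits with constant volume overhead under adversarial faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishna and Zémor asked whether a circuit of volume $V$ can be simulated in volume $O(V)$ while withstanding many errors, and gave evidence that only a bounded number can be tolerated. We show that the answer is yes in the quantum setting that motivated their question. Fix a constant $c$. Every Hadamard–Toffoli circuit of sufficiently large width $W$ and depth $D$, with arbitrary connectivity, can be simulated on $O(W)$ qubits in $O(D)$ steps while an adversary corrupts $W^{1/100}$ qubits in every step. The simulation error is at most $D\,2^{-\log^c W}$. Against $\log^c W$ faults per step, the error is zero at every depth. The input and output are encoded, any qubits may interact, and a noiseless polynomial-time classical controller tosses coins and chooses gates adaptively. All quantum operations are counted, including error correction. The main step is a way to permute logical qubits arbitrarily at constant overhead.

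## 1 Introduction

Protecting a computation against faults usually multiplies its volume by a factor that grows with the degree of protection. Constant-rate codes remove this factor from the width [Got14]. It then reappears in the depth, because logical qubits that share a block are hard to address separately.

Krishna and Zémor [KZ25] made this difficulty precise. They proved that classical linear codes with constant-depth targeted CNOT gadgets cannot have both constant rate and growing distance. They presented this as evidence that constant volume overhead allows only a bounded number of errors. Their motivation was quantum, and they singled out dense circuits, which have many gates in each step, as the case where the value of high-rate codes is in doubt.

**Main question [KZ25]:** Can every circuit be simulated with constant volume overhead, in a code that does not depend on the circuit, while an adversary causes many errors in each step?

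**Our main result: Constant volume overhead for dense circuits.** For quantum circuits with noiseless adaptive classical control, the answer is yes. We tolerate polynomially many faults per step for circuits of up to quasi-polynomial depth. We also tolerate polylogarithmically many faults per step with no error and no restriction on depth.

**Additional context:** The obstacle is connectivity. A layer of gates may send the logical qubits of one block to as many different blocks. Moving them one at a time costs a factor of the block size, and a routing network costs a logarithmic factor. We avoid both by moving qubits without protection and verifying the result.

### 1.1 Technical Overview

#### 1.1.1 Our Model

The ideal circuit has width $W$ and depth $D$. Each layer applies gates from the computationally universal set $\{H,X,\mathrm{CNOT},\mathrm{Toffoli}\}$ to arbitrary disjoint sets of qubits.

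A time step of the simulating circuit applies one- and two-qubit Clifford gates, Toffoli gates, single-qubit measurements and resets to arbitrary disjoint sets of qubits. Its width includes all ancillas. Between steps, a noiseless classical *controller* reads the outcomes, may toss coins, and chooses the next layer in time $\mathrm{poly}(W)$. As proposed in [KZ25], polynomial-time classical processing is not charged. Quantum operations used for error correction are charged.

Before each step, and after the last, the adversary applies an arbitrary operation to at most $t$ qubits and its own quantum memory. It knows the circuit, all earlier outcomes and all coins already tossed. It cannot foresee later coins. Faulty gates and wrong measurement outcomes are special cases, up to a factor of 3 in $t$.

The input is supplied encoded, and an ideal decoder is applied to the output. The *error* is the largest trace distance from the ideal output, over all adversaries and all inputs, which may be entangled with a reference. Logarithms are in base 2.

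#### 1.1.2 Our Main Result

**Theorem 1.** *For every integer $c\ge1$ there are constants $K,W_0$ with the following property. For all $W\ge W_0$ and $1\le t\le W^{1/100}$, there are a stabilizer encoding of $W$ qubits and a decoder, depending only on $c,W,t$, such that every ideal circuit of width $W$ and depth $D$ has a simulation in the model above with:*

1. *width at most $KW$ and depth at most $KD$;*
2. *error at most $D\,2^{-\log^cW}$ against $t$ faults per step;*
3. *error zero if $t\le\log^cW$.*

We make three remarks.

1. The encoded zero state can be prepared, and the output measured, within the same bounds. For classical inputs and outputs, no ideal encoder or decoder is needed.
2. This is not a threshold theorem, since noise of constant rate produces $\Theta(W)$ faults per step. We have not optimized the exponent $1/100$ or the very large constant $K$.
3. Two combinatorial objects, which do not depend on the circuit, are obtained by the probabilistic method.

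The method also applies to the classical model of [KZ25], where error correction is free, if a gadget may output a word of a larger fixed code.

**Theorem 2.** *For every integer $c\ge1$ and all sufficiently large $W$, there are binary linear codes $\mathcal C_0\subseteq\mathcal C_1$ of length $O(W)$ and a linear map $\mathrm{Dec}:\mathcal C_1\to\mathbb F_2^{W'}$, with $W'\ge W$, such that:*

1. *$\mathrm{Dec}$ is bijective on $\mathcal C_0$, and every word outside its kernel has weight at least $\log^cW$;*
2. *every layer of two-bit gates on $W$ designated message bits is realized by $O(1)$ successive maps $g$, each having a constant-depth gadget $G:\mathcal C_0\to\mathcal C_1$ with $\mathrm{Dec}\circ G=g\circ\mathrm{Dec}$.*

Suppose that free error correction also returns the word to $\mathcal C_0$, preserving its message. This map does not depend on the circuit. Theorem 2 then gives constant volume overhead against $\Omega(\log^cW)$ errors per gadget. The theorem of [KZ25] is not contradicted, because it requires $\mathcal C_1=\mathcal C_0$.

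**Proof idea:** We use constant-rate blocks on which a universal set of gates can be applied to all logical positions at once. It remains to permute logical qubits. We do so by teleporting through encoded Bell pairs wired according to the permutation.

Such pairs are cheap to prepare without protection. To verify them, we attach a short label to each pair and measure a *sketch*, a small set of parities whose coefficients are low-degree monomials in the labels. We encode the labels with a code that has a multiplication property. The sketch can then be computed separately at each physical coordinate, so one fault spoils one coordinate.

Labels have $O(\log W)$ bits, and each monomial involves only a constant number of variables. Table lookup therefore computes polylogarithmically many parities at constant cost per qubit. We discard batches that fail verification and make them again with heavy redundancy. Few batches can fail, so this is also cheap.

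### 1.2 Related work

**Adversarial faults.** Breuckmann, Golowich and Vazirani [BGV26] tolerate an almost linear number of faults per step, with polynomial width and depth overhead $2^{O(\sqrt{\log W})}$. Gay and Granha Jeronimo [GJ26] tolerate a constant fraction with width $O(W)$, but execute Toffoli gates sequentially. Both use uncharged classical computation, and both tolerate far more faults than we do. To our knowledge, no earlier scheme for arbitrary circuits has constant volume overhead for any $t\to\infty$.

**Stochastic noise.** At constant space overhead, Nguyen and Pattison [NP24] obtain nearly logarithmic time overhead, and Han and Liu [HL26] obtain logarithmic time overhead. Both account for classical time. The logarithm in [NP24] comes from connectivity and is conjectured there to be necessary. Our noise model is different, so we do not decide that conjecture or conflict with the lower bounds of [BHT26]. Golowich, Chang and Zhu [GCZ25] give the closest earlier gadgets, with constant overhead for single targeted Clifford gates and for structured permutations such as cyclic shifts.

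**Codes.** Kopparty and Tamo [KT26] obtain Tanner codes of positive rate from low-rate Reed–Solomon codes. Good quantum LDPC codes with linearly many addressable CCZ gates are also known; see [HZ26] and its references. We need a particular classical statement of this kind, Lemma 3, and include a direct proof. It uses Lang's equation and the Cartier operator, and was suggested by the supersingular curves on Hilbert modular surfaces [BG99]. Our three cyclically related product codes follow the usual pattern for transversal CCZ; compare [GTZ26].

**Other tools.** We use gate teleportation [GC99], ancilla verification [Ste97, LZB17], error correction by teleportation [Kni05], and random parity checks on Bell pairs [BDSW96]. Treating coordinates as separate parties comes from packed secret sharing, where routing also costs a logarithm [DIK10]. Evaluating a polynomial on an encoded argument goes back to [BF90]. The table lookup is a form of the Four Russians method [ADKF70].

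## 2 Background & Notation

### 2.1 Basic Definitions

Let $\mathbb F$ be a field of constant size $q$, a power of 2, and put $\chi(x)=(-1)^{\mathrm{tr}\,x}$. A qudit has basis $\{|x\rangle:x\in\mathbb F\}$. We use the gates

$$X(a)|x\rangle=|x+a\rangle,\qquad Z(a)|x\rangle=\chi(ax)|x\rangle,\qquad \mathsf F|x\rangle=q^{-1/2}\sum_y\chi(xy)|y\rangle,$$

the additions $|x,y\rangle\mapsto|x,y+ax\rangle$, and $\mathrm{CCZ}|x,y,z\rangle=\chi(xyz)|x,y,z\rangle$.

A self-dual basis of $\mathbb F$ over $\mathbb F_2$ identifies a qudit with $\log q$ qubits, and $\mathsf F$ with a Hadamard on each. Every gate above costs $O(1)$ qubit gates, and all but CCZ are Clifford.

For a subspace $V$, let $|V\rangle$ be the uniform superposition over $V$. Applying $\mathsf F$ to every qudit gives $|V^\perp\rangle$. The Bell pair $\sum_x|x,x\rangle$ is invariant under $\mathsf F\otimes\mathsf F$. We write $\mathbb F^\Phi$ for the vectors supported on a set $\Phi$.

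Subspaces $S\subseteq N$ define a CSS code whose basis states are uniform superpositions over the cosets of $S$ in $N$. Its states are supported on $N$ in the standard basis and on $S^\perp$ in the Fourier basis.

### 2.2 Multiplication Codes

**Lemma 3.** *For every $J\ge1$ there is a power of two $q>J+1$ such that, for every $d\ge2$, there are codes $C\subseteq C^+\subseteq\mathbb F^n$ satisfying:*

1. *$n\le q^8d^6$ and $\dim C\ge n/q^2$;*
2. *each code is defined by checks of weight at most $q$, with each coordinate in at most $2q$ checks;*
3. *$C$ contains the constant words, and the coordinatewise product of at most $J+1$ words of $C$ lies in $C^+$;*
4. *$C^+$ has distance at least $d$, and fewer than $d/2$ errors can be corrected in polynomial time.*

We defer the proof to Section 3.6. Fix an information set $L\subseteq[n]$ of $C$, and let $E:\mathbb F^L\to C$ be the systematic encoder. Since $C^+$ projects onto $\mathbb F^L$, we have $\mathbb F^L\cap(C^+)^\perp=0$.

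### 2.3 Gates & Circuits

**Lemma 4** (gate teleportation [GC99]). *A unitary Clifford circuit with $g$ gates on $w$ wires can be executed in $O(1)$ steps on $O(g+w)$ qubits.*

*Proof.* Place a Bell pair on each wire segment between consecutive gates. Apply all gates in parallel, and join the segments by Bell measurements. The controller propagates the resulting Paulis to the output and removes them. ∎

We purify the adversary, the coins, the measurement record and all discarded qubits. We then expand the adversary's operations in Pauli operators. The state becomes a sum of *terms*, each specified by a record and by at most $t$ single-qubit Pauli faults per step. Unless we say otherwise, statements concern one nonzero term and hold up to a scalar independent of the data.

Pauli faults can be pushed through Clifford gates, and through Pauli measurements by changing the outcomes. Hence a stabilizer circuit that implements an isometry up to an outcome-dependent Pauli still implements it up to some Pauli when it is faulty. If its outcomes are inconsistent, we apply no correction.

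## 3 Main result

Implied constants depend only on $c$. Put $j=20c$ and $J=2j+1$. Apply Lemma 3 with $d$ a large constant multiple of $t$. Our blocks have $b=n^3$ qudits, of which $k=|L|^3$ are logical. The data occupy an $M\times M$ array of blocks, with $M^2k=\Theta(W)$. Since $t\le W^{1/100}$,

$$k\le b\le q^6k,\qquad b=O(t^{18}),\qquad M=\Omega(W^{0.41}),\qquad t^3b=o(M^{3/4}).\tag{1}$$

For $p\in[n]^3$, *lane* $p$ consists of qudit $p$ of every block, together with its own workspace. Apart from preparations that we call *raw*, all gates act within lanes. We apply Lemma 4 to each lane separately, so errors stay in their lane.

A collection of blocks is *clean* if it differs from its intended state by a Pauli supported on $O(t)$ lanes. We let $f=O(t)$ bound the number of faults during any one procedure below. The depths of these procedures depend on neither $f$ nor $d$. The constants in these two bounds are therefore independent of $d$.

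### 3.1 A Product Code with Transversal Gates

Let $Q_1$ be the CSS code given by

$$N_1=(\mathbb F^L+(C^+)^\perp)\otimes C\otimes C,\qquad S_1=(C^+)^\perp\otimes C\otimes C.$$

For $\mu\in\mathbb F^L$, $\rho\in(C^+)^\perp$ and $u,v\in C$, the word $(\mu+\rho)\otimes u\otimes v$ has logical value $\mu\otimes u|_L\otimes v|_L\in\mathbb F^{L^3}$.

Define $Q_2$ and $Q_3$ by moving the first factor to axis 2 or 3. Cyclically relabeling the axes converts one type into another and permutes the logical qudits in a known way.

**Lemma 5.** *These codes have the following properties.*

1. *They have distance at least $d$. If a block with fewer than $d/2$ errors is measured in the standard or Fourier basis, its logical outcome can be computed in polynomial time.*
2. *They have raw encoders using $O(b)$ qudits and $O(1)$ steps of stabilizer operations.*
3. *Applying CCZ in every lane to blocks of $Q_1,Q_2,Q_3$ applies CCZ at every logical index.*
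4. *Given clean blocks $|N_{a'}\rangle$, clean blocks of $Q_a$ with $a\ne a'$ can be transferred to clean blocks of $Q_{a'}$ in $O(1)$ steps, with $\mathsf F$ applied to every logical qudit.*

*Proof.* For the first two parts we consider $Q_1$.

(1) Each axis-3 line of a word of $N_1$ lies in $C$ and can be decoded by Lemma 3. Now take a word of $S_1^\perp$, and contract axes 2 and 3 with two columns of $E$. The result lies in $C^+$, and its entries on $L$ are logical Fourier outcomes. Contraction does not increase the weight of an error, so Lemma 3 applies again. The same observations give both distance bounds.

(2) Start with qudits indexed by $L^3$. Extend each axis-1 line by qudits $|0\rangle$, and measure the $X$-type operators given by the checks of $C^+$. This maps $|\mu\rangle$ to $\sum_\rho\theta(\rho)|\mu+\rho\rangle$, for a known character $\theta$ of $(C^+)^\perp$. Since $\mathbb F^L\cap(C^+)^\perp=0$, a $Z$-type Pauli outside $L$ removes $\theta$.

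Next extend each axis-2 line by qudits $\mathsf F|0\rangle$, and measure the checks of $C$. This maps $|\mu\rangle$ to $|E\mu+e\rangle$, where $e$ vanishes on $L$ and is determined by the outcomes. Remove $e$, and repeat along axis 3. All checks are sparse, which gives the cost.

(3) For $\mu,\rho,u,v$ as above, the product $uv$ lies in $C^+$. Hence

$$\sum_{\alpha\in[n]}(\mu+\rho)_\alpha u_\alpha v_\alpha=\sum_{\alpha\in L}\mu_\alpha u_\alpha v_\alpha.$$

Apply this along each axis and extend by trilinearity. For $x\in N_1$, $y\in N_2$, $z\in N_3$, the sum $\sum_px_py_pz_p$ equals the same sum over their logical values.

(4) Fix a classical word $z$ of the third code with all logical values equal to 1. Apply the Clifford phase $\chi(x_py_pz_p)$ in each lane. By (3), this gives the phase $\chi(\mu\cdot\nu)$ on logical values $\mu,\nu$. Measure the old block in the Fourier basis and decode its logical outcome $o$. The new block holds $X(o)\mathsf F^{\otimes k}$ applied to the old state. Remove $X(o)$. ∎

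### 3.2 Verifying Blocks in Bulk

Let $V\subseteq\mathbb F^b$. Let $y$ be a linear map from the contents $x$ of some blocks to $\mathbb F^b$, such that $y(x)_p$ depends only on lane $p$. The *test* $(V,y)$ adds $y(x)$ to an ancilla block $|V\rangle$ and measures that block. It passes if the outcome lies exactly in $V$. Several tests can be performed by one circuit in each lane.

Suppose the intended state is supported on strings with $y(x)\in V$. Without errors, the test passes and leaves the state unchanged. Now let the blocks have $X$-error $e$, let the ancilla have error $X(g)Z(g')$, and let $\Phi$ contain all faulty lanes. Propagating these errors shows that

$$\text{the test passes only if}\quad y(e)+g\in V+\mathbb F^\Phi.\tag{2}$$

The only errors that the blocks acquire are $Z(y^{\mathsf T}g')$ and errors in $\Phi$.

A procedure *accepts* if all its tests pass. Every procedure below accepts when neither it nor its inputs suffer a fault.

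**Lemma 6.** *For any $V\subseteq\mathbb F^b$, there is a procedure using $O(t^2b^2)$ qudits and $O(1)$ steps whose output, if accepted, is $|V\rangle$ up to errors in the lanes where faults occurred.*

*Proof.* A Clifford circuit of size $O(b^2)$ prepares $|V\rangle$. Use Lemma 4 to make an $(f+1)\times(f+1)$ array of raw copies. At most $f$ copies are faulty.

In each row, test the first copy with $y$ the identity, using each of the others as an ancilla. Some copy in the row was prepared correctly. By (2), acceptance puts the $X$-error of the first copy in $V+\mathbb F^\Phi$, and $X$-errors in $V$ act trivially.

Some row contains no faulty copy, so its survivor also has its $Z$-error in $\mathbb F^\Phi$. Repeat the comparison on the $f+1$ survivors in the Fourier basis, with $V^\perp$. The final survivor has its $Z$-error in $V^\perp+\mathbb F^\Phi$. The $X$-errors that it inherits lie in $V+\mathbb F^\Phi$. ∎

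From now on, all test ancillas come from Lemma 6. Accepted ancillas are jointly clean, since all their errors lie in faulty lanes. By (1), $O(tM^{1/4})$ ancillas cost $O(Mb)$ qudits.

**Lemma 7.** *Suppose $2M$ blocks hold a state of a CSS code $(N,S)$, up to errors in $O(t)$ lanes and arbitrary Paulis on at most $2f$ bad blocks. There is a procedure using $O(Mb)$ qudits and $O(1)$ steps such that, if it accepts, the blocks are clean up to a logical Pauli on the bad blocks.*

*Proof.* We first find a matrix $H$ with $2M$ columns, $O(tM^{1/4})$ rows and $O(M)$ nonzero entries, in which any $2f$ columns are independent. Take ten groups of $R=\lceil8f(2M)^{1/4}\rceil$ rows. In each group, give each column a single 1 in a random row.

If $\sigma\le2f$ columns form a minimal dependency, then in each group at least half of them hit a row already hit by an earlier one. This has probability at most

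$$\bigl(2^\sigma(\sigma/R)^{\sigma/2}\bigr)^{10}\le(2M)^{-5\sigma/4}.$$

A union bound over the at most $(2M)^\sigma$ sets of each size gives $H$.

For each row $\ell$, perform the test $(N,\sum_BH_{\ell B}x_B)$, where $B$ ranges over the blocks. Each lane uses $O(M)$ additions. Let $\Phi$ contain all $O(t)$ affected lanes. By (2), acceptance implies $\sum_BH_{\ell B}e_B=0$ modulo $N+\mathbb F^\Phi$. At most $2f$ of the $e_B$ are nonzero in this quotient, so all are zero.

Repeat in the Fourier basis with $S^\perp$. Neither round creates errors outside $\Phi$. The remaining $X$-errors in $N$ and $Z$-errors in $S^\perp$ are logical Paulis. ∎

Taking $S=N$ leaves no logical Paulis. Raw encoding of $(\mathsf F|0\rangle)^{\otimes k}$ followed by Lemma 7 therefore gives, on acceptance, $2M$ clean blocks $|N_a\rangle$.

### 3.3 A Sketch of Low Degree

Put $m=10\lceil\log W\rceil$ and $s=\lceil\log W\rceil^j$. For $a=(a^1,\dots,a^j)\in(\mathbb F^m)^j$, define

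$$v(a)=a^1\otimes\dots\otimes a^j,\qquad w(a)=v(a)\otimes v(a).$$

**Lemma 8.** *For fixed $j$ and large $W$, there are points $a_1,\dots,a_W$ such that any $s$ of the vectors $w(a_i)$ are linearly independent.*

*Proof.* We claim that for uniform $a$ and any subspace $U$ with $\dim U<(m/2)^j$,

$$\Pr[v(a)\in U]\le jq^{-m/2}.\tag{3}$$

We use induction, the case $j=0$ being trivial. For $u\in\mathbb F^m$, let $U_u=\{z:u\otimes z\in U\}$. Call $u$ heavy if $\dim U_u\ge(m/2)^{j-1}$. For independent vectors $u$, the spaces $u\otimes U_u$ form a direct sum inside $U$. The heavy vectors thus span fewer than $m/2$ dimensions, and $a^1$ is heavy with probability at most $q^{-m/2}$. If it is not heavy, apply the induction hypothesis to $U_{a^1}$. This proves (3).

Choose the $a_i$ independently. If $\sigma\le s$ of the vectors $v(a_i)$ have rank at most $\sigma/2$, then at least half of them lie in the span of their predecessors. By (3), this has probability at most $2^\sigma(jW^{-5})^{\sigma/2}$. A union bound over at most $W^\sigma$ sets of each size gives a choice for which it never happens.

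Suppose now that $\sum_{i\in I}e_iw(a_i)=0$, with $1\le|I|\le s$ and every $e_i\ne0$. Let $A$ have columns $v(a_i)$ for $i\in I$. Then $A\,\mathrm{diag}(e)A^{\mathsf T}=0$. Sylvester's rank inequality gives $2\,\mathrm{rank}\,A\le|I|$, a contradiction. ∎

For $\xi\in\mathbb F$, put $h(a,\xi)=(w(a),\xi w(a))$. Its $2m^{2j}$ coordinates $h_\ell$ are monomials of degree at most $J$. The *sketch* of a vector $e$ is

$$\sum_ie_i\,h(a_i,\xi_i),$$

where the $\xi_i$ are independent uniform coins.

If $0<|e|\le s$, the first half of the sketch is nonzero. If $|e|>s$, the second half is uniform in a space of dimension at least $s$. Thus a fixed $e\ne0$ has zero sketch with probability at most $q^{-s}$, and never when $|e|\le s$.

**Lemma 9.** *Let $h$ be a list of $\log^{O(1)}W$ monomials of degree at most $J$ in $O(\log W)$ variables, and let $M=W^{\Omega(1)}$. For any points $z_1,\dots,z_{2M}$, one can add $\sum_Bx_Bh(z_B)$ to a target register using $O(M)$ additions, with all workspace returned to zero.*

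*Proof.* Split the variables into $O(1)$ groups, each of size at most $(\log_qM)/(2J)$. Let $\tau$ range over the $O(1)$ unions of at most $J$ groups. Assign each monomial to one $\tau$ that contains its variables. This gives

$$h(z)=\sum_\tau g_\tau(z|_\tau),\tag{4}$$

where $g_\tau$ lists the monomials assigned to $\tau$ and is zero in the other coordinates.

For each $\tau$, make a table with one cell for each of the at most $\sqrt M$ values of $z|_\tau$. Add $x_B$ to cell $z_B|_\tau$ of every table. Add each cell, multiplied by its vector $g_\tau$, to the target. Then undo the first step. The total cost is $O(M)+\sqrt M\log^{O(1)}W=O(M)$. ∎

### 3.4 Verifying an Arbitrary Pairing

Consider $2M$ blocks of one type whose logical qudits are matched into $Mk\le W$ pairs in any known way. Take a basis string that is within distance less than $d/2$ of $N_a$ in every block. Its *discrepancy* is the vector whose $i$th entry is the sum of the two decoded logical values in pair $i$.

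Encoded Bell pairs with a logical Pauli error have a definite discrepancy. It is zero exactly when the $X$-part of that error acts trivially on the pairs.

**Lemma 10** (pair test). *Suppose the blocks hold the matched Bell pairs and are clean up to a logical Pauli. There is a procedure using $O(Mb)$ qudits and $O(1)$ steps that accepts only if the discrepancy has zero sketch. On acceptance, it adds errors only in $O(t)$ lanes.*

*Proof.* By symmetry, take the code $Q_1$. Give both members of pair $i$ the label $(a_i,\xi_i)$. In each block $B$, the controller encodes every coordinate of the labels with $E\otimes E\otimes E$. This assigns a label $z_{B,p}$ to every $p\in[n]^3$, and agrees with the original labels on $L^3$. Define

$$y_\ell(x)_p=\sum_Bh_\ell(z_{B,p})\,x_{B,p}.$$

Let $U$ be the space of arrays whose axis-3 lines lie in $C^+$. It has distance at least $d$. Put

$$\lambda(y)=\sum_{p\in[n]\times L\times L}y_p,\qquad V=U\cap\ker\lambda.$$

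Perform all the tests $(V,y_\ell)$. Lemmas 4, 6 and 9 give the stated cost.

Let each $x_B\in N_1$ have logical value $\mu_B$. On any axis-parallel line, $p\mapsto h_\ell(z_{B,p})$ is a product of at most $J$ words of $C$. The axis-3 lines of $x_B$ lie in $C$, so $y_\ell(x)\in U$.

For $(\beta,\gamma)\in L^2$, the axis-1 line $x_B(\cdot,\beta,\gamma)$ equals $\mu_B(\cdot,\beta,\gamma)$ plus a word of $(C^+)^\perp$. That word is orthogonal to the corresponding line of coefficients $h_\ell(z_{B,p})$. Therefore

$$\lambda(y_\ell(x))=\sum_B\sum_{p\in L^3}\mu_{B,p}h_\ell(z_{B,p})=\sum_ie_ih_\ell(a_i,\xi_i),\tag{5}$$

where $e$ is the discrepancy of $x$. In particular, $y_\ell(x)\in V$ on the support of the intended state.

Now let $x\in N_1^{2M}$ represent the logical $X$-error. By (2), acceptance implies $y_\ell(x)\in V+\mathbb F^\Phi$, with $|\Phi|<d$. Since $y_\ell(x)\in U$ and $U\cap\mathbb F^\Phi=0$, we get $y_\ell(x)\in V$. By (5), the sketch vanishes. ∎

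Call it a *false pass* if a pair test accepts a nonzero discrepancy. The next claim concerns the sum of all terms, and it covers coherent attacks.

**Claim 11.** *Suppose the state before a pair test has norm at most 1, and every term not already rejected satisfies the hypothesis of Lemma 10. If the coins $\xi_i$ are fresh, the component with a false pass has squared norm at most $q^{-s}$.*

*Proof.* Before the coins are tossed, decompose the unrejected part of the state as $\sum_e\psi_e$ according to the discrepancy. These vectors are orthogonal, because the discrepancy is a function of the basis string. They do not depend on the coins.

For any value of the coins, the test and the adversary change that string in only $O(t)$ lanes. They therefore preserve its discrepancy. So the component with discrepancy $e$ still has norm $\|\psi_e\|$ after the test. By Lemma 10, it can be accepted only for coins that give $e$ zero sketch. Averaging over the coins gives at most $q^{-s}\sum_{e\ne0}\|\psi_e\|^2$. ∎

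### 3.5 Arbitrary Permutations at Constant Overhead

**Lemma 12.** *Any permutation of the logical qudits in the $M\times M$ array of $Q_1$ blocks can be performed using $O(W)$ qudits and $O(1)$ steps. Suppose the input errors lie in at most $d/4$ lanes. Then in every term without a false pass the output is clean, with a bound independent of the input errors.*

*Proof.* First consider a permutation $\pi$ of the $Mk$ logical qudits in one row. A *run* consists of the following steps.

1. Prepare $Mk$ unencoded Bell pairs, joining input index $i$ to output index $\pi(i)$. Apply raw encoders to obtain $2M$ blocks of $Q_2$.
2. Apply Lemma 7.
3. Apply the pair test.
4. Prepare and verify $2M$ blocks $|N_1\rangle$. Transfer the state to them by Lemma 5(4).
5. Apply the pair test with new coins.

A run uses $O(Mb)$ qudits and $O(1)$ steps. Suppose it accepts without a false pass. Step 1 leaves at most $2f$ bad blocks. After step 2, the state is clean up to a logical Pauli on those blocks. Step 3 shows that its $X$-part acts trivially. Step 4 preserves the Bell pairs and turns the $Z$-part into an $X$-error. Step 5 shows that this also acts trivially. The output is therefore clean.

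To permute within all rows, make one run for each row in parallel. At most $f$ runs contain a fault, so at most $f$ are rejected. For every rejected row, make $f+1$ further runs, again all in parallel. At least one run for each such row is free of faults and is accepted. By (1), the second attempt involves at most $f(f+1)=O(M)$ runs. The total width is $O(M^2b)=O(W)$.

Choose an accepted run for each row and teleport the row through it. To do so, add the data lane by lane to the input halves of the pairs. Measure the data in the Fourier basis and the input halves in the standard basis. Decode, and apply the usual Pauli correction to the output halves. Errors occupy at most $d/4+O(t)<d/2$ lanes, so the decoding is exact. The output carries only the errors of the run and of the last $O(1)$ steps.

The same procedure works within columns. Finally, any permutation is a product of a permutation within rows, one within columns, and another within rows. To see this, join the source row of each logical qudit to its destination row. This bipartite multigraph is $Mk$-regular, so it splits into $Mk$ perfect matchings. Move the qudits of matching $i$ to place $i$ in their rows, then to their destination rows, and then to their final places. ∎

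### 3.6 Proof of Lemma 3

The notation of this subsection is local to it. Take $q=r^2$, with $r$ a power of 2 large enough that $(J+1)(2r+2)<q/2$. Let $m$ be the least integer with $(q/2)^{m-1}\ge d$. Put

$$\Omega=\mathrm{SL}_2\bigl(\mathbb F[T]/(T^m)\bigr),\qquad u(x)=\begin{pmatrix}1&x\\0&1\end{pmatrix},\qquad v(y)=\begin{pmatrix}1&0\\Ty&1\end{pmatrix}.$$

The coordinates are the triples $(x,z,g)\in\mathbb F^2\times\Omega$. Thus $n\le q^{3m+2}\le q^8d^6$. Each coordinate lies on exactly one line of each of the two forms

$$\{(x,z_0,g_0u(x)):x\in\mathbb F\}\quad\text{(horizontal)},\qquad\{(x_0,z,g_0v(z^r)):z\in\mathbb F\}\quad\text{(vertical)}.$$

Let $C$ consist of the words that have degree at most $2r+2$ on every line, as polynomials in its parameter $x$ or $z$. Define $C^+$ in the same way with degree $(J+1)(2r+2)$. Parts 2 and 3 follow at once.

**Distance and decoding.** Form the bipartite graph whose vertices are lines and whose edges are coordinates. A cycle of length $2\ell$ gives

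$$u(x_1)v(y_1)\cdots u(x_\ell)v(y_\ell)=1$$

with all $x_i,y_i\ne0$. Over $\mathbb F[T]$, the upper left entry of this product has leading term $T^\ell\prod_i x_iy_i$. Hence $\ell\ge m$.

Fix a coordinate and a line through it. The lines within distance $m-2$ of that line, together with their edges, form a tree. A nonzero local word has at least $q/2+1$ nonzero entries. So a word that satisfies the checks of these lines and is nonzero at the fixed coordinate has weight at least $(q/2)^{m-1}\ge d$. This is Tanner's tree bound [Tan81].

Dynamic programming finds a nearest word satisfying the checks on the tree. With fewer than $d/2$ errors, that word is correct at the fixed coordinate. Doing this for every coordinate proves part 4.

**Power series along lines.** It remains to prove $\dim C\ge|\Omega|$. For a commutative $\mathbb F$-algebra $A$, let $\sigma$ act on matrices over $A[T]/(T^m)$ by raising coefficients in $A$ to the $q$th power and fixing $T$. Consider the equation

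$$\sigma(g)=g\,u(x^q-x)\,v\bigl((z^q-z)^r\bigr).\tag{6}$$

Along a horizontal line, work over $A=\mathbb F[x][[\eta]]$ with $z=z_0+\eta$. Put

$$\kappa=u(x^q)\,v\bigl((\eta^q-\eta)^r\bigr)\,u(-x^q),\qquad\gamma=\cdots\sigma^2(\kappa^{-1})\,\sigma(\kappa^{-1})\,\kappa^{-1}.$$

The product converges $\eta$-adically and satisfies $\sigma(\gamma)=\gamma\kappa$. It follows that $g=g_0\gamma u(x)$ solves (6).

The series whose $\eta^i$-coefficient has degree at most $2ri$ for every $i$ form a closed subring, stable under $q$th powers. It contains the coefficients of $\kappa^{-1}$, because $\kappa^{-1}-1$ is divisible by $\eta^r$ and has $x$-degree at most $2r^2$. It therefore contains those of $\gamma$.

Along a vertical line, work over $\mathbb F[z][[\epsilon]]$ with $x=x_0+\epsilon$. Put $\kappa=v(z^r)u(\epsilon^q-\epsilon)v(-z^r)$ and define $\gamma$ by the same product. Then $g_0\gamma v(z^r)$ solves (6). Here $\kappa^{-1}-1$ is divisible by $\epsilon$ and has $z$-degree at most $2r$. So the $\epsilon^i$-coefficient of $\gamma$ again has degree at most $2ri$.

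At a coordinate $P=(x_0,z_0,g_1)$, substitute $x=x_0+\epsilon$ and $z=z_0+\eta$. The two lines through $P$ give solutions over $\mathbb F[[\epsilon,\eta]]$ with constant term $g_1$. These solutions are equal. Otherwise their difference would have finite positive order, which $\sigma$ multiplies by $q$ while the right side of (6) preserves it. Call the common solution $g_P$.

**Constructing codewords.** For $\omega\in\Omega$, choose a polynomial $\delta_\omega$ in the $4m$ coefficients of a matrix that equals 1 at $\omega$ and 0 on the rest of $\Omega$. Let $Q$ be a power of $q$ larger than every $r\deg\delta_\omega$.

For a tuple $F=(F_\omega(x,z))_\omega$ of polynomials of degree less than $2Q$ in each variable, define

$$F_P=\sum_\omega F_\omega(x_0+\epsilon,z_0+\eta)\,\delta_\omega(g_P).$$

Let $c_F(P)$ be the coefficient of $\epsilon^{Q-1}\eta^{Q-1}$ in $F_P$.

Along a horizontal line, every $F_P$ is an expansion of one series $\sum_i\phi_i(x)\eta^i$. The degree bounds above give

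$$\deg\phi_i<(2r+3)Q\qquad\text{for }i<Q.\tag{7}$$

For $0\le i<Q$ and $x_0\in\mathbb F$, we have

$$(x_0+\epsilon)^{aQ+i}\equiv x_0^a(x_0+\epsilon)^i\pmod{\epsilon^Q}.$$

The coefficient of $\epsilon^{Q-1}$ is thus $x_0^a$ if $i=Q-1$, and zero otherwise. By (7), $c_F$ has degree at most $2r+2$ on the line. The same argument applies to vertical lines, so $c_F\in C$.

**Counting codewords.** Restrict to tuples of degree less than $Q$ in each variable. They form a space of dimension $|\Omega|Q^2$. We claim that the linear map

$$F\longmapsto\bigl(c_{x^iz^{i'}F}\bigr)_{0\le i,i'<Q}\in C^{Q^2}$$

is injective.

Suppose the image of $F$ is zero. Each $\epsilon^i\eta^{i'}$ with $i,i'<Q$ is a linear combination of the multipliers used. Hence $F_P\in(\epsilon^Q,\eta^Q)$ for every $P$. On each horizontal line, $\phi_i$ with $i<Q$ then vanishes to order $Q$ at $q$ points. By (7), it is zero.

If $F\ne0$, let $\nu<Q$ be the least exponent of $z$ occurring in $F$. Let $F_{\omega,\nu}(x)$ be the coefficient of $z^\nu$ in $F_\omega$. On the lines with $z_0=0$, the equation $\phi_\nu=0$ reads

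$$\sum_\omega F_{\omega,\nu}(x)\,\delta_\omega(g_0u(x))=0\qquad\text{for all }g_0\in\Omega.$$

The matrix $(\delta_\omega(g_0u(x)))_{g_0,\omega}$ is the identity at $x=0$, so it is nonsingular over $\mathbb F(x)$. All $F_{\omega,\nu}$ therefore vanish, a contradiction.

Thus $\dim C\ge|\Omega|=n/q^2$. ∎

### 3.7 Proof of Theorem 1

**Reduction to qudit gates.** Store each ideal qubit as the first qubit of a qudit. Conjugating CCZ by $\mathsf F$ on its last qudit gives $|x,y,z\rangle\mapsto|x,y,z+xy\rangle$. Every function on $\mathbb F^3$ is a polynomial. By computing and uncomputing, any permutation of the basis states of three qudits therefore costs $O(1)$ gates from $\{\mathsf F,\mathrm{CCZ},X(a)\}$, with ancillas returned to zero. This covers $X$, CNOT and Toffoli.

For $H$, swap the qubit into a scratch qudit, apply $\mathsf F$ there, and swap it back. The other scratch qubits remain independent of the data. We obtain a qudit circuit of width $O(W)$ and depth $O(D)$.

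**The simulation.** Place these qudits in the array of $Q_1$ blocks, and initialize all spare logical qubits to zero. Choose $M$ to leave at least five blocks of padding. The ideal decoder corrects each block, unencodes it and discards the spare qubits.

For each qudit layer, use Lemma 12 to gather the targets of $\mathsf F$ in whole blocks and to align the operands of CCZ in triples of blocks. Fill the unused places with padding qudits, which interact only with each other. Then apply Lemma 5(3) and 5(4), and apply logical Paulis directly. The blocks $|N_2\rangle$ needed for $\mathsf F$ come from Lemma 7, with the same two attempts as in Lemma 12.

Relabel axes where needed to change the type of a block. The induced logical permutations are absorbed into the adjacent uses of Lemma 12. A last permutation restores the output order. Every layer costs $O(W)$ qubits and $O(1)$ steps. The controller performs only linear algebra, bipartite matching and the decoding of Lemma 3. This proves part 1.

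**Errors do not accumulate.** Consider the terms without a false pass. Lemma 12 leaves errors in $O(t)$ lanes. Relabeling axes at most triples this number. A physical CCZ turns a Pauli error into a sum of Paulis on the same lanes, and we treat these as separate terms. Only $O(1)$ steps pass before the next teleportation.

Choosing $d$ to be a large enough multiple of $t$ therefore keeps all errors within $d/4$ lanes. By induction, every such term decodes to the ideal output, tensored with a vector independent of the input. The same holds for their sum.

**Bounding false passes.** There are $O(D)$ rounds of pair tests, each with $O(M)$ runs. After each round, project out the component that contains a false pass. This projection depends only on the record and the basis string, and it keeps or removes whole terms. By Claim 11, each projection changes the state by at most $O(\sqrt{Mq^{-s}})$ in norm.

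The actual final state is thus within $O(D\sqrt{Mq^{-s}})$ of a vector that decodes exactly. Since $s\ge\log^{20c}W$, part 2 follows for large $W$.

Finally, suppose $t\le\log^cW$. In the proof of Lemma 12, every discrepancy tested in an unrejected run comes from at most $2f$ bad blocks. Its weight is at most

$$2fk=O(t^{19})=O(\log^{19c}W)<s.$$

A nonzero vector of this weight never has zero sketch. No false pass occurs, which proves part 3. ∎

The blocks $|N_2\rangle$, transferred to $Q_1$ by Lemma 5(4), give the encoded zero state. Lemma 5(1) reads the output. This justifies the first remark after Theorem 1.

## References

- [ADKF70] V. Arlazarov, E. Dinic, M. Kronrod, I. Faradžev. On economical construction of the transitive closure of a directed graph. *Soviet Math. Dokl.* 11, 1970.
- [BDSW96] C. Bennett, D. DiVincenzo, J. Smolin, W. Wootters. Mixed-state entanglement and quantum error correction. *Phys. Rev. A* 54, 1996.
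- [BF90] D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. STACS 1990.
- [BG99] E. Bachmat, E. Goren. On the non ordinary locus in Hilbert–Blumenthal surfaces. *Math. Ann.* 313, 1999.
- [BGV26] N. Breuckmann, L. Golowich, U. Vazirani. Fault-tolerant quantum computation with adversarial errors. arXiv:2608.16857.
- [BHT26] K. Bharti, T. Haug, A. Tanggara. Fault-tolerant quantum computation cannot be achieved with constant spacetime overhead. arXiv:2608.26272.
- [DIK10] I. Damgård, Y. Ishai, M. Krøigaard. Perfectly secure multiparty computation and the computational overhead of cryptography. EUROCRYPT 2010.
- [GC99] D. Gottesman, I. Chuang. Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. *Nature* 402, 1999.
- [GCZ25] L. Golowich, K. Chang, G. Zhu. Constant-overhead addressable gates via single-shot code switching. arXiv:2510.06760.
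- [GJ26] W. Gay, F. Granha Jeronimo. Fault-tolerant quantum computation with a constant fraction of adversarial errors. arXiv:2612.29299.
- [Got14] D. Gottesman. Fault-tolerant quantum computation with constant overhead. *Quantum Inf. Comput.* 14, 2014.
- [GTZ26] L. Golowich, I. Tamo, G. Zhu. Improved transversal non-Clifford gates from cup products. arXiv:2609.27801.
- [HL26] Z. Han, Z.-W. Liu. Purely-logarithmic-time- and constant-space-overhead fault-tolerant quantum computation. arXiv:2609.28461.
- [HZ26] P.-S. Hsin, G. Zhu. Addressable transversal gates from the diagonal Clifford hierarchy on asymptotically good projective quantum LDPC codes. arXiv:2612.44030.
- [Kni05] E. Knill. Quantum computing with realistically noisy devices. *Nature* 434, 2005.
- [KT26] S. Kopparty, I. Tamo. Algebraic expander codes. arXiv:2603.24788.
- [KZ25] A. Krishna, G. Zémor. Tradeoffs on the volume of fault-tolerant circuits. arXiv:2510.03057.
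- [LZB17] C.-Y. Lai, Y.-C. Zheng, T. Brun. Fault-tolerant preparation of stabilizer states for quantum Calderbank–Shor–Steane codes by classical error-correcting codes. *Phys. Rev. A* 95, 2017.
- [NP24] Q. Nguyen, C. Pattison. Quantum fault tolerance with constant-space and logarithmic-time overheads. arXiv:2411.03632.
- [Ste97] A. Steane. Active stabilization, quantum computation, and quantum state synthesis. *Phys. Rev. Lett.* 78, 1997.
- [Tan81] R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory* 27, 1981.

## Appendix A. Constant-depth gadgets for classical circuits

We prove Theorem 2 over $\mathbb F$. Writing symbols in binary changes only the constants.

Take $j=c$, $J=2c$ and $d=\lceil\log W\rceil^c$. Use $M$ blocks of the code $C$ from Lemma 3. Choose $M$ so that $M|L|\le2W$ and there is room for $W$ symbols and a sufficient constant number of padding blocks. Each bit of the circuit is stored as a symbol 0 or 1. By Lemma 8, applied with $2W$, the message indices have labels $a_i$ such that any $d$ of the vectors $w(a_i)$ are independent.

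**The codes.** Decompose $w$ as in (4). For every $p\in[n]$ and every table $\tau$, give each cell $\lceil2(J+1)M/n_\tau\rceil$ *slots*, where $n_\tau\le\sqrt M$ is the number of cells in $\tau$. There are $O(Mn)=O(W)$ slots in all.

For an assignment $T$ of symbols to the slots, let $y_p(T)$ be the sum of the symbols in the slots at $p$, each multiplied by the vector $g_\tau$ of its cell. Let $\mathcal C_1$ consist of the triples $(x,u,T)$ such that:

1. $x\in(C^+)^M$ and $u\in\mathbb F^{M|L|}$;
2. every coordinate of $p\mapsto y_p(T)$ is a word of $C^+$;
3. $\sum_{p\in L}y_p(T)=\sum_iu_iw(a_i)$.

Put $\mathrm{Dec}(x,u,T)=x|_L+u$ and $\mathcal C_0=\{(x,0,0):x\in C^M\}$.

If $\mathrm{Dec}(x,u,T)\ne0$, then $x\ne0$ or $u\ne0$. In the first case $|x|\ge d$. If $0<|u|<d$, condition 3 gives $y(T)\ne0$, and condition 2 then gives $|T|\ge d$. This proves part 1.

**Permutations.** Let the input $(x,0,0)\in\mathcal C_0$ encode $\mu$, and let $\pi$ be a permutation. The gadget outputs $(0,u,T)$ with $u_{\pi(i)}=\mu_i$.

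To define $T$, give input index $i$ the label $a_{\pi(i)}$. Encode these labels blockwise with $E$ to get points $z_{B,p}$. Conditions 2 and 3 hold provided that

$$y_p(T)=\sum_Bx_{B,p}\,w(z_{B,p}).$$

Fix distinct nonzero $\theta_0,\dots,\theta_J\in\mathbb F$. Interpolation gives constants $\lambda_l$ such that $w(z)=\sum_l\lambda_lw(z+\theta_l\rho)$ for all $z,\rho$. Choose independent uniform vectors $\rho_{B,p}$. In every table at $p$, place $\lambda_lx_{B,p}$ in an unused slot of the cell selected by $z_{B,p}+\theta_l\rho_{B,p}$. Set all other slots to zero.

For each $l$, the load of a cell is binomial with mean $M/n_\tau\ge\sqrt M$. By the Chernoff bound and a union bound, some choice of the $\rho_{B,p}$ makes every cell fit. Fix such a choice. Each output symbol depends on at most one input symbol, and each input symbol feeds $O(1)$ outputs. The gadget therefore has constant depth.

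**Gates.** Permute the message so that gates of the same type act on aligned pairs of blocks. Each output of a two-bit gate is a polynomial of degree at most 2. Applying these polynomials coordinatewise maps words of $C$ to words of $C^+$, with the required values on $L$. A second permutation restores the order. A layer thus uses three gadgets, which proves part 2. ∎
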